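# Worst-Case Runtime of Evolutionary NAS on Arbitrary Classification Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime guarantees for evolutionary neural architecture search (ENAS) have so far concerned hand-made benchmarks whose accuracy has a closed form. We determine the worst-case runtime over all classification problems, for the four (1+1)-ENAS algorithms of Lv et al. (2025). Let $M$ be the number of classes, $N$ the number of samples, and $S$ the number of blocks in a smallest optimal architecture. Each algorithm finds an optimum on every data set in expected time $O(MNS)$. This bound is tight up to a constant factor, for $N$ ranging from linear to exponential in $S$. Over arbitrary distributions, the worst case is $M\cdot 2^{\Theta(S)}$. The exponential cost comes from the mutation that changes the type of a block: without it, the worst case is $\Theta(MS^2)$. Finally, although one-bit and bit-wise mutation have the same worst-case bounds, each is exponentially faster than the other on some problem.

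## 1. Introduction

Evolutionary neural architecture search (ENAS) designs networks by mutating architectures and keeping those that are accurate after training (Real et al., 2019; Liu et al., 2020). Every evaluation is a training run, so the basic theoretical question is how many evaluations the search needs.

Runtime analysis has answered this question one benchmark at a time. Fischer et al. (2023) studied the evolution of weights in a fixed network. Lv et al. (2022) gave hitting-time lower bounds for several ENAS mutations. Lv et al. (2024) proved a linear runtime on a binary classification benchmark. The closest work to ours is that of Lv et al. (2025). They introduced a search space of cells and blocks and a multiclass benchmark MCC with size parameter $r$. They proved the bound $O(rM\ln(rM))$ for both one-bit and bit-wise mutation, and therefore suggested trying the simpler one-bit mutation first. They also asked for analyses with richer decision boundaries and with noisy or dynamic evaluation.

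The upper bounds for these two benchmarks start from a formula for the accuracy, under which every non-optimal architecture has a better neighbor. A general data set offers no such formula, and it may reward a type of block only when many copies are present. To our knowledge, it was open whether these algorithms are efficient on general problems, and whether the comparison of mutations extends to them.

Existing theory for other search spaces does not settle this. Optimally trained accuracy is only weakly monotone in the block counts. On bit strings, polynomial guarantees for general monotone functions require strict monotonicity (Doerr et al., 2013; Lengler, 2020), and the weakly monotone class contains the needle function (Doerr, 2020). In genetic programming, insertion, deletion and substitution have been analyzed on specific functions (Durrett et al., 2011; Doerr et al., 2018).

We keep the search space, algorithms and optimal-training assumption of Lv et al. (2025), and allow any classification problem. Our contributions are as follows.

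1) We prove that the expected runtime is $O(MNS)$ on **every** data set, for any input space and any block shapes (**Theorem 4.1**). The proof also covers noisy and changing evaluations. We construct planar problems, using the block shapes of MCC, that require $\Omega(MNS)$ generations (**Theorem 4.2**).

2) Over all distributions, we show that the worst case is $M\cdot2^{\Theta(S)}$ (**Theorem 4.3**). Removing the Modification operation reduces it to $\Theta(MS^2)$, whatever the amount of data (**Theorem 4.4**).

3) We give a three-class problem on which one-bit mutation takes $O(S^2)$ generations and bit-wise mutation takes $2^{\Omega(S)}$. We give another on which the roles are reversed (**Theorem 4.5**). Separations between local and global mutation are known for artificial functions on bit strings (Doerr et al., 2008). Here the fitness is the accuracy of an optimally trained network.

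## 2. Preliminaries

This section recalls the model of Lv et al. (2025). We write $\mathbb N=\{0,1,\dots\}$ and $y^+=\max\{y,0\}$, and $e_i$ denotes a unit vector. Vectors are compared coordinatewise, and $|x|$ is the sum of the coordinates of $x$. A function $F$ is *monotone* if $x\le y$ implies $F(x)\le F(y)$.

### 2.1. Considered Neural Architectures

A network for $M\ge2$ classes has $L=M-1$ cells, each containing blocks of types A, B and C. Training assigns to each block a region of the input space, taken from a family that depends on its type. Our upper bounds allow any three families that contain the empty region, so that a block can be switched off.

Cell $m$ *fires* on an input, written $c_m=1$, if one of its blocks covers that input. Otherwise $c_m=0$, and we set $c_j=0$ for $j\notin[1..L]$. The network predicts the class $m\in[1..M]$ that maximizes
$$h_m=c_m+0.5\,c_{m-1}+0.4\,c_{m+1}+0.1\cdot\mathbf 1[m=M].$$
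Ties are broken by a fixed order of the classes. We have $h_m\ge1$ if $c_m=1$, and $h_m\le0.9$ otherwise. The following facts are immediate.

- **(R1)** Class $M$ is predicted exactly when no cell fires.
- **(R2)** A class $m<M$ is predicted only if cell $m$ fires. It is predicted if cell $m$ is the only cell that fires.
- **(R3)** For $M=3$, class 2 is predicted whenever cell 2 fires.

### 2.2. ENAS Algorithm

An architecture is a vector $x\in\mathbb N^{3L}$ that lists the three block counts of each cell. The (1+1)-ENAS algorithm draws each initial count uniformly from $[1..s]$. In each generation it mutates the current solution $x_t$, and accepts the offspring unless its fitness is smaller.

The outer mutation selects cells. *One-bit* mutation selects one cell uniformly. *Bit-wise* mutation selects each cell independently with probability $1/L$. Each selected cell independently undergoes $K$ random operations, where $K=1$ (*local* inner mutation) or $K\sim\mathrm{Pois}(1)$ (*global* inner mutation). In both cases $\Pr[K=1]\ge1/e$ and $\mathbb E[K^2]\le2$.

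**Definition 2.1 (Mutation Operation).** An operation maps a cell $z\in\mathbb N^3$ to

- $z+e_i$, with probability $1/9$ for each type $i$ (**Addition**);
- $z-e_i$, with probability $1/9$ for each $i$ (**Deletion**);
- $z-e_i+e_j$, with probability $1/18$ for each ordered pair $i\ne j$ (**Modification**).

An operation that would make a count negative has no effect. *Without Modification*, each of the six remaining operations has probability $1/6$.

A generation is a *lone addition* if it selects exactly one cell and applies exactly one operation, which is an Addition. In every variant, each particular lone addition has probability at least
$$p=\frac1{9e^2L}.$$

## 3. General Classification Problems

We first identify two properties shared by all data sets. We then define a family of hard problems and compute its fitness function.

### 3.1. Problem Definition

A classification problem is a distribution on labeled inputs. A *data set* is the uniform distribution on a multiset of $N$ samples, and the *weight* of a labeled point is its multiplicity. The fitness $F(x)$ is the supremum of the accuracy over all choices of regions for the blocks of $x$.

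A function is *$\kappa$-saturated in coordinate $i$* if it does not depend on $x_i$ in the range $x_i\ge\kappa$.

**Lemma 3.1.** The fitness of every classification problem is monotone. For a data set of $N$ samples, it is $3N$-saturated in every coordinate, and some optimal architecture has at most $3N$ blocks.

*Proof.* Extra blocks can be switched off, which gives monotonicity. Now train $x$ optimally on a data set. For each correctly classified sample with label $m<M$, mark one covering block in each of the cells $m-1,m,m+1$ that fires on it. Remove all unmarked blocks.

On such a sample, $h_m$ is unchanged and no other $h_j$ increases, so the sample stays correct. Correct samples of class $M$ stay correct by (R1). Hence some $y\le x$ has $|y|\le3N$ and $F(y)=F(x)$. Both remaining claims follow. ∎

Our lower bounds use the block shapes of MCC. Fix any $n\ge8$. The inputs lie in the unit disk, and training chooses a direction $\varphi$ for each block. A B-type block covers the closed sector of angle $2\pi/n$ centered on $\varphi$. The chord of this sector divides it into a closed segment (A-type) and a closed triangle (C-type).

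We measure angles in units of $\pi/(10n)$. A sector then has width 20, and the full circle has at least 160 units. For $w\in[0,10]$, let $\langle\psi,w\rangle$ be the point with angle $\psi$ and radius $\cos(\pi/n)/\cos(w\pi/(10n))$. Let $\langle\psi\rangle$ be the point with angle $\psi$ and radius $1/2$. These points are covered under the following conditions.

| Point | A-type | B-type | C-type |
|---|---|---|---|
| $\langle\psi,w\rangle$ | $\lvert\varphi-\psi\rvert\le w$ | $\lvert\varphi-\psi\rvert\le10$ | $w\le\lvert\varphi-\psi\rvert\le10$ |
| $\langle\psi\rangle$ | never | $\lvert\varphi-\psi\rvert\le10$ | $\lvert\varphi-\psi\rvert\le10$ |

When discussing A-type blocks, we identify $\langle\psi,w\rangle$ with the interval $[\psi-w,\psi+w]$ of directions that cover it. A *decoy* $\mathcal D$ is a finite multiset of labeled closed subintervals of $[25,26]$, with one-point intervals allowed. Its labels must be $L$ or $M$, except that all labels are allowed when $M=3$.

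**Definition 3.2 (LOCK Problem).** Take a decoy $\mathcal D$ and integers $S\ge2$ and $\rho,Q\ge0$. Put $D=|\mathcal D|+Q+2\rho$, and take an integer $W\ge1$ with $W\lfloor S/2\rfloor\ge2D$. The data set consists of $\mathcal D$ and the following points.

| Name | Position | Label | Weight of each |
|---|---|---|---|
| guards | $\langle0,10\rangle,\langle7,10\rangle,\langle0\rangle,\langle27\rangle$ | $M$ | $SW+D$ |
| small keys | $\langle\psi,10\rangle$ for $\rho$ distinct $\psi\in(0,1)$ | $L$ | $1$ |
| large keys | $\langle\psi,10\rangle$ for $S$ distinct $\psi\in(6,7)$ | $L$ | $W$ |
| gate | $\langle20,4\rangle$ | $M$ | $\rho$ |
| toll | $\langle22\rangle$ | $M$ | $W\lfloor S/2\rfloor+\eta$ |
| ramp | $\langle\psi,0\rangle$ for $Q$ distinct $\psi\in(23,24)$ | $L$ | $1$ |

Here $\eta$ is the number of ramp and decoy samples with label $L$, minus the number with label $M$.

Since $|\eta|\le D\le SW/4$, the toll has weight at least $D$, and there are at most $7SW$ samples. A block with $\varphi=80$ covers no sample, so rotation alone can switch a block off.

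### 3.2. Mathematically Formulated Fitness Function

The *gain* of a trained network on a multiset of samples is the number it classifies correctly, minus the number with label $M$. The empty network has gain 0. Accuracy is an increasing affine function of the gain on the whole data set, so we may use the optimal gain as the fitness.

Let $g(x)$ be the best gain on the decoy using only the A-type blocks of $x$. Define $\bar g(x)$ in the same way for the decoy and ramp together. From now on, $A$ and $C$ denote the numbers of A-type and C-type blocks in cell $L$.

**Lemma 3.3 (Fitness Function).** The optimal gain of $x$ on LOCK is
$$\max\Big\{g(x),\quad \bar g(x)-(\rho-C)^+,\quad W\big(\min\{C,S\}-\lfloor S/2\rfloor\big)\Big\}.\tag{1}$$
Thus $x$ is optimal exactly when $C\ge S$. If $C\le S/2$, its accuracy is at least $1/28$ below the optimum.

*Proof.* The coverage conditions give three facts.

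- A block that covers a key at angle $\psi$ and no guard must be the triangle with $\varphi=\psi+10$. This triangle covers no other key.
- Besides its key, the triangle of a small key covers exactly the gate. The triangle of a large key covers exactly the toll, the ramp and the decoy.
- A B-type or C-type block that covers a ramp or decoy point also covers the toll or a guard. An A-type block that covers a ramp point also covers the gate.

Each term of (1) is a lower bound on the optimal gain. For the first, use A-type blocks with $\varphi\in[25,26]$. For the second, also allow the ramp directions, and put $\min\{C,\rho\}$ triangles of cell $L$ on small keys. For the third, which matters only if $C\ge1$, put $\min\{C,S\}$ triangles of cell $L$ on large keys.

Conversely, consider any trained network. If it covers a guard, its gain is at most $0\le g(x)$. Otherwise one of the following cases applies.

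1. *A large key is classified correctly.* By (R2), cell $L$ covers the toll, ramp and decoy. By (R1) and (R3), the ramp and decoy contribute at most $\eta$. The small keys and gate together contribute at most 0. The gain is at most the third term.
2. *No large key is correct, but the toll is covered.* The gain is at most $D-D=0$.
3. *The toll is not covered.* Then no large key is covered, and only A-type blocks cover ramp or decoy points. If the gate is covered, the gain is at most $\bar g(x)+\min\{C,\rho\}-\rho$. If it is not, the gain is at most $g(x)$.

Finally, the first two terms of (1) are at most $D\le SW/4$. The third is at least $SW/2$ when $C\ge S$. There are at most $7SW$ samples, which gives the accuracy gap. ∎

## 4. Runtime Analysis

Let $T$ be the number of generations until an optimal architecture is found. For any architecture $x^*$, let $T(x^*)$ be the first $t$ with $x_t\ge x^*$. At that time $F(x_t)\ge F(x^*)$, so $T\le T(x^*)$ when $x^*$ is optimal. Bounds on $T(x^*)$ remain meaningful when no optimum exists.

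Unless stated otherwise, each result holds for all four combinations of outer and inner mutation. All hidden constants are absolute. In lower bounds, $S$ is sufficiently large.

### 4.1. Finite Data Sets

Theorems 4.1 and 4.2 together give the worst-case bound $\Theta(MNS)$.

**Theorem 4.1 (Upper bound).** Let $x^*$ have $S\ge1$ blocks. Let $F$ be monotone, and $\kappa$-saturated in all coordinates of the cells in which $x^*$ has a block. From any initial solution,
$$\mathbb E[T(x^*)]=O\big(MS(\kappa+S)\big).$$
In particular, on every data set with $N$ samples whose smallest optimal architecture has $S$ blocks, $\mathbb E[T]=O(MNS)=O(MN^2)$.

**Theorem 4.2 (Lower bound).** There is a constant $c>0$ such that the following holds for $M\ge2$, $S/c\le N\le2^{cS}$ and $s\le S/8$. Some LOCK problem has at most $N$ samples and a smallest optimal architecture of $S$ blocks, and satisfies $\mathbb E[T]=\Omega(MNS)$. Indeed, with probability at least $1/3$, the accuracy stays at least $1/28$ below the optimum for $\Omega(MNS)$ generations.

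We first outline the proof of Theorem 4.1. A needed block count can have negative drift, because selection may favor converting these blocks into another type. However, any such drift forces the cell as a whole to grow. Saturation limits this growth, and hence limits the total negative drift. The next lemma makes this precise for every monotone acceptance rule.

**Lemma A (Drift of a cell).** Let $z'$ arise from $z\in\mathbb N^3$ by $k$ random operations, and let $a:\mathbb N^3\to[0,1]$ be monotone. Put
$$\delta_i=\mathbb E[(z'_i-z_i)\,a(z')],\qquad\delta=\textstyle\sum_i\delta_i.$$

1. We have $\delta\ge0$ and $\delta_i\ge-\delta/2$. Without Modification, $\delta_i\ge0$.
2. If $a$ is $\kappa$-saturated in coordinate $i$ and $z_i\ge\kappa+k$, then $\delta_i\le0$. With Modification, also $\delta_i\le-\delta_j/4$ for each $j\ne i$.
3. If $a$ is $\kappa$-saturated in coordinate $i$ and $q(y)=((y-\kappa)^+)^2$, then for every $z$,
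$$\mathbb E[(q(z'_i)-q(z_i))\,a(z')]\le3k^2.$$

*Proof.* We prove parts 1 and 2 first for $k=1$. Extend $a$ by zero outside $\mathbb N^3$, which keeps it monotone. Define
$$\ell_i=a(z+e_i)-a(z-e_i),\qquad m_{ij}=a(z+e_i-e_j)-a(z-e_i+e_j).$$
Then $\ell_i\ge0$, $m_{ij}=-m_{ji}$ and $-\ell_j\le m_{ij}\le\ell_i$. Including the cases in which some counts are zero, we have
$$18\delta_i=2\ell_i+\sum_{j\ne i}m_{ij},\qquad 9\delta=\sum_j\ell_j.$$
This gives $\delta\ge0$ and $18\delta_i\ge-9\delta$. Under the hypothesis of part 2, $\ell_i=0$ and $m_{ij}=-\ell_j$. Therefore $18\delta_i\le-\ell_j\le0$, while $18\delta_j\le4\ell_j$. Without Modification, $6\delta_i=\ell_i$, which gives the claims for that case.

For general $k$, let $z=u_0,u_1,\dots,u_k=z'$ be the successive states. Let $a_l(v)$ be the expectation of $a$ after $k-l$ operations starting from $v$. Then
$$\delta_i=\sum_{l=1}^k\mathbb E\big[(u_{l,i}-u_{l-1,i})\,a_l(u_l)\big].$$
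Each fixed operation preserves the order on $\mathbb N^3$. The only nontrivial case is removing a block of type $i$ from states $v\le v'$ with $v_i=0<v'_i$, and then $v\le v'-e_i$. Hence each $a_l$ is monotone.

Under the hypothesis of part 2, $a_l$ is $(\kappa+k-l)$-saturated in coordinate $i$. Indeed, from that range the coordinate is positive before each remaining operation and ends at $\kappa$ or above. Also $u_{l-1,i}\ge\kappa+k-l+1$. Applying the case $k=1$ conditionally on $u_{l-1}$ and summing proves parts 1 and 2.

The expectation in part 3 is at most $2(z_i-\kappa)^+\delta_i+k^2$. If $z_i\ge\kappa+k$, the first term is nonpositive. Otherwise it is at most $2k^2$. ∎

*Proof of Theorem 4.1.* Condition on the past, and on a given cell being selected with $K=k$. Let $a(v)$ be the probability, over the mutations of the other cells, that the offspring is accepted if this cell becomes $v$. The function $a$ is monotone and inherits saturation from $F$. Thus Lemma A applies under both outer mutations. Each cell is selected with probability $1/L$.

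Fix $t_0$, and put $\tau=\min\{T(x^*),t_0\}$ and $\mu=\mathbb E[\tau]/L$.

**Step 1: bounding growth.** Let $i$ be a coordinate of a cell used by $x^*$. Apply part 3 with the threshold $\kappa+x_{0,i}$. The quantity $((x_{t,i}-x_{0,i}-\kappa)^+)^2$ starts at 0 and has drift at most $6/L$. By Jensen's inequality,
$$\mathbb E[(x_{\tau,i}-x_{0,i})^+]\le\kappa+\sqrt{6\mu}.\tag{2}$$

**Step 2: counting generations with a missing block.** Let $\mathrm{size}_i(x)$ be the number of blocks in the cell containing coordinate $i$. Define
$$V_i(y)=\int_0^y\min\{v,x_i^*\}\,dv,\qquad V(x)=\sum_i\Big(V_i(x_i)+\frac{x_i^*}{2}\,\mathrm{size}_i(x)\Big).$$
Split the change of each $V_i$ into its linear part and a remainder, as in the discrete form of Tanaka's formula.

Since $0\le V_i'\le x_i^*$, part 1 gives $V_i'(x_i)\delta_i+x_i^*\delta/2\ge0$. So the linear parts and the size terms together have nonnegative drift. The remainders are nonnegative by convexity.

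Before time $\tau$, some coordinate satisfies $x_{t,i}<x_i^*$. A lone addition to this coordinate is accepted and produces a remainder of $1/2$. Therefore $V$ has drift at least $p/2$ before $\tau$.

Each $V_i$ is nondecreasing and $x_i^*$-Lipschitz, and each cell has three coordinates. Together with (2), this yields
$$\frac p2\,\mathbb E[\tau]\le\mathbb E[V(x_\tau)-V(x_0)]\le\frac52S\big(\kappa+\sqrt{6\mu}\big).$$
Hence $\mu\le45e^2S(\kappa+\sqrt{6\mu})$, so $\mu=O(S\kappa+S^2)$. Letting $t_0\to\infty$ proves the first claim. Lemma 3.1 gives the second. ∎

**Noisy and dynamic evaluation.** The proof uses only that acceptance is monotone and saturated, and that lone additions are accepted with probability bounded away from zero. The bound on $T(x^*)$ therefore still holds, with $\kappa=3N$, if each generation compares parent and offspring on a new data set of at most $N$ samples. This data set may be chosen adversarially before the mutation. The bound also holds if both evaluations receive fresh i.i.d. additive noise of any magnitude, since a lone addition is then accepted with probability at least $1/2$.

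The proof of Theorem 4.2 uses a landscape on which two phases alternate. On a plateau, the search wanders for $\Omega(S^2)$ mutations of cell $L$. Before it has collected enough C-type blocks, it reaches a slope on which every new A-type block improves the accuracy. On the slope, Modification converts the collected C-type blocks into A-type blocks. Each repetition costs only $O(S)$ samples. The complete proof is in **Appendix A.1**.

### 4.2. Arbitrary Distributions

We next ask which guarantees are independent of the sample size. The answer depends on whether Modification is used.

**Theorem 4.3 (With Modification).** On every classification problem and from any initial solution, $\mathbb E[T(x^*)]\le M\cdot2^{O(S)}$, where $S=|x^*|\ge1$. For $s\le S/8$, some problem whose smallest optimal architecture has $S$ blocks satisfies $\mathbb E[T]\ge M\cdot2^{\Omega(S)}$.

**Theorem 4.4 (Without Modification).** On every classification problem and from any initial solution, $\mathbb E[T(x^*)]=O(MS^2)$, where $S=|x^*|\ge1$. For $s\le S/8$, some data set with at most $7S$ samples, whose smallest optimal architecture has $S$ blocks, satisfies $\mathbb E[T]=\Omega(MS^2)$.

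Without Modification, no block count has negative drift. The potential then needs no size terms and can be made bounded, so saturation is unnecessary. The proofs are in **Appendices A.2 and A.3**.

### 4.3. One-bit versus Bit-wise Mutation

The bounds above agree for the two outer mutations. In the worst-case sense, this confirms the comparison that Lv et al. (2025) drew from MCC. On individual problems, however, the two mutations can differ exponentially.

**Theorem 4.5 (Separation).** Let $M=3$ and $s=1$, and use local inner mutation. Choose either of the two outer mutations. There is a LOCK problem whose smallest optimal architecture has $S$ blocks, such that:

- the chosen mutation has $\mathbb E[T]=O(S^2)$;
- the other mutation has $T\ge2^{\Omega(S)}$ with probability $1-2^{-\Omega(S)}$.

The proof first shows that a decoy can realize an arbitrary monotone landscape in the A-type counts of the two cells, on any finite box. We use this to stage a race whose winner depends on the outer mutation. The winning cell keeps losing its C-type blocks, while the other cell is free to collect them. The complete proof is in **Appendix A.4**.

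## 5. Conclusion

We have determined the worst-case runtime of (1+1)-ENAS over all classification problems. It is $\Theta(MNS)$ for sample sizes from linear to exponential in $S$, and $M\cdot2^{\Theta(S)}$ beyond that range. Neither the outer nor the inner mutation affects these bounds. Removing Modification reduces them to $\Theta(MS^2)$, because small improvements from one block type can then no longer consume the blocks of another.

These results concern worst cases, and particular problems such as MCC admit smaller bounds. As in the earlier analyses, training is treated as an oracle, and the size of the returned architecture is not penalized. Extending the results to size penalties, systematic training errors, populations and crossover remains open.

## References

Doerr, B. Exponential upper bounds for the runtime of randomized search heuristics. arXiv:2004.05733, 2020.

Doerr, B., Jansen, T., and Klein, C. Comparing global and local mutations on bit strings. In *GECCO*, 2008.

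Doerr, B., Jansen, T., Sudholt, D., Winzen, C., and Zarges, C. Mutation rate matters even when optimizing monotonic functions. *Evolutionary Computation*, 21(1), 2013.

Doerr, B., Kötzing, T., Lagodzinski, J. A. G., and Lengler, J. Bounding bloat in genetic programming. arXiv:1806.02112, 2018.

Durrett, G., Neumann, F., and O'Reilly, U.-M. Computational complexity analysis of simple genetic programming on two problems modeling isolated program semantics. In *FOGA*, 2011.

Fischer, P., Larsen, E. L., and Witt, C. First steps towards a runtime analysis of neuroevolution. In *FOGA*, 2023.

Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3), 1982.

He, J. and Yao, X. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1), 2001.

Lengler, J. A general dichotomy of evolutionary algorithms on monotone functions. *IEEE Transactions on Evolutionary Computation*, 24(6), 2020.

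Liu, Y., Sun, Y., Xue, B., Zhang, M., Yen, G. G., and Tan, K. C. A survey on evolutionary neural architecture search. arXiv:2008.10937, 2020.

Lv, Z., Qian, C., Yen, G. G., and Sun, Y. Analyzing the expected hitting time of evolutionary computation-based neural architecture search algorithms. arXiv:2210.05397, 2022.

Lv, Z., Qian, C., and Sun, Y. A first step towards runtime analysis of evolutionary neural architecture search. arXiv:2401.11712, 2024.

Lv, Z., Qian, C., Liu, Y., Fan, J., and Sun, Y. Runtime analysis of evolutionary NAS for multiclass classification. In *ICML*, PMLR 267:41648–41666, 2025.

Real, E., Aggarwal, A., Huang, Y., and Le, Q. V. Regularized evolution for image classifier architecture search. In *AAAI*, 2019.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.2

Put $R=\lfloor S/8\rfloor$. Suppose that the fitness is a function $f$ of cell $L$ alone. A *step* is a generation that selects this cell. The sequence of steps has the same law under both outer mutations.

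The *truncated chain* replaces $K$ by 0 whenever $K>R/8$. A step of this chain is *pushing* if it starts with $C\ge R/8$, and $f=A$ at all states within $\ell_\infty$-distance $R/8$ of its starting state. The next lemma uses the exponential-moment method of Hajek (1982).

**Lemma B.** With probability $1-t_0e^{-\Omega(R)}$, the following holds among the first $t_0$ steps of the truncated chain. Over any $v$ consecutive pushing steps, the signed change of $C$ is at most $R/8-v/200$.

*Proof.* In a pushing step, the offspring is accepted exactly when $A$ does not decrease. The drift of $A$ is nonnegative for every value of $K$, and at least $1/9$ when $K=1$. By Lemma A(2) with $\kappa=0$, the drift of $C$ is at most $-1/(36e)<-1/100$.

Put $\xi=\Delta C+1/200$, so that $|\xi|\le K+1$. For a sufficiently small constant $\theta>0$, conditionally on the past,
$$\mathbb E[e^{\theta\xi}]\le1-\theta/200+\theta^2\,\mathbb E[(K+1)^2e^{K+1}]\le1.$$
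From any starting step, $\exp(\theta\sum\xi)$ stopped before the first non-pushing step is therefore a supermartingale. It ever exceeds $e^{\theta R/8}$ with probability at most $e^{-\theta R/8}$. A union bound over starting steps completes the proof. ∎

**The instance.** Put $P=1300R$, $\rho=2R$ and $Q=(J+1)P$, where $J\ge1$ is chosen below. Define
$$\Lambda(A)=\big(R-|(A\bmod P)-R|\big)^+,\qquad\gamma(A)=A-\Lambda(A).$$
Then $\gamma(0)=0$, and all increments of $\gamma$ lie in $\{0,1,2\}$.

Choose $25<\psi_1<\dots<\psi_Q<26$. For each $l\in[1..Q]$, the decoy contains

- the interval $\{\psi_l\}$, with label $L$ and weight 2;
- the interval $[\psi_l,26]$, with label $M$ and weight $2-\gamma(l)+\gamma(l-1)$.

If $\{\psi_l\}$ is the last one-point interval covered by cell $L$, the gain on the decoy is at most
$$2\min\{A,l\}-2l+\gamma(l)\le\gamma(\min\{A,Q\}).$$
If there is no such interval, the gain is at most 0. Covering the first $\min\{A,Q\}$ one-point intervals attains the bound. Thus $g(x)=\gamma(\min\{A,Q\})$. Since $\gamma(A)\le A$, we also have $\bar g(x)=A$ for $A\le Q$.

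By Lemma 3.3, the fitness depends only on cell $L$. For $A\le Q$ and $C\le S/2$, it equals
$$f(A,C)=A-\min\{\Lambda(A),(2R-C)^+\}.\tag{3}$$

With the least admissible $W$, there are $O(JS)$ samples. For small enough $c$, we can therefore choose $J=\Theta(N/S)$ so that there are at most $N$ samples. Put
$$u=\lfloor R^2/100\rfloor,\qquad t_0=\lfloor Ju/8\rfloor=\Theta(NS).$$

We analyze the truncated chain with fitness (3) on all of $\mathbb N^3$. Initially all counts are at most $R$. Let $\mathcal E$ be the event that, during the first $t_0$ steps,

- no truncation occurs;
- the conclusion of Lemma B holds;
- any $600R$ consecutive steps contain at most $1200R$ operations.

By Lemma B and Poisson tail bounds, $\mathcal E$ fails with probability at most $t_0e^{-\Omega(R)}$. This is $o(1)$ for small enough $c$.

**The count $C$ stays small.** By (3), every step starting with $C\ge2R+R/8$ is pushing. Any other step ends with $C<2R+R/4$. Thus, on $\mathcal E$, we have $C\le2R+3R/8$ up to step $t_0$, and all offspring have $C\le5R/2\le S/2$.

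**Each slope resets $C$.** Let $\sigma_j$ be the first time at which $A>jP-R/8$. At that time $A\le jP$. We claim that, on $\mathcal E$,
$$\sigma_j\le t_0\quad\Longrightarrow\quad C\le3R/8\text{ at time }\sigma_j.\tag{4}$$

Consider the steps from the first time with $A\ge(j-1)P+3R$ until $\sigma_j$. During these steps $f=A$ throughout the relevant neighborhood, so $A$ does not decrease. It grows by more than $1200R$, so there are more than $600R$ such steps.

If all of them were pushing, $C$ would end at or below $2R+3R/8+R/8-3R<0$, which is impossible. Hence one of them starts with $C<R/8$. After the last such step, $C<R/4$. The remaining steps are pushing and add at most $R/8$. This proves (4).

**Each plateau is slow.** Suppose that $C\le3R/8$ at time $\sigma_j$. For $jP-R/4\le A\le jP+R$ and $C\le R$, equation (3) reads $f=\min\{A,jP\}$. So the chain agrees with the chain for this simpler fitness until it leaves the region
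$$A\le jP+7R/8,\qquad C\le7R/8.$$
In the simpler chain, Lemma A(3) shows that $((A-jP)^+)^2+C^2$ has drift at most 12. This quantity starts at or below $9R^2/64$ and exceeds $49R^2/64$ on exit. By optional stopping and Markov's inequality, the probability of an exit within $u$ steps is at most
$$\frac{9R^2/64+12u}{49R^2/64}\le\frac12.$$

**Combining the phases.** Call $j\in[1..J]$ *fast* if $\sigma_j$ is finite, $C\le3R/8$ at time $\sigma_j$, and the exit occurs within $u$ steps. The expected number of fast indices is at most $J/2$. With probability at least $3/7$, more than $J/8$ indices are therefore not fast.

Suppose that this event and $\mathcal E$ both occur. If $\sigma_{J+1}\le t_0$, then (4) gives $\sigma_{j+1}-\sigma_j>u$ for every index $j$ that is not fast. This implies $\sigma_{J+1}>Ju/8\ge t_0$, a contradiction.

Hence all offspring in the first $t_0$ steps satisfy $A\le Q$ and $C\le S/2$, and the chain coincides with the actual algorithm. By Markov's inequality, the first $\lfloor Lt_0/20\rfloor$ generations contain more than $t_0$ steps with probability at most $1/20$. Since $3/7-1/20-o(1)\ge1/3$, Lemma 3.3 completes the proof. ∎

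### A.2. Proof of Theorem 4.3

The lower bound is Theorem 4.2 with $N=\lfloor2^{cS}\rfloor$.

For the upper bound, note that the mutation choices of different generations are i.i.d. and do not depend on the current solution. Reveal them backwards from generation $2LS$, extending the sequence by independent choices if necessary. Keep a list of missing blocks, which initially contains all blocks of $x^*$.

Call a generation *relevant* if it selects a cell with a missing block. Call it *successful* if it is a lone addition of a missing block. In that case, remove the block from the list.

If $j\ge1$ cells have missing blocks, a generation is relevant with probability between $1/L$ and $j/L$. It is successful with probability at least $jp$. So the first $S$ relevant generations are all successful with probability at least $(9e^2)^{-S}$. Conditional on their outcomes, the waiting times are geometric with means at most $L$. They sum to at most $2LS$ with probability at least $1/2$.

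On this event, the last mutations of each cell used by $x^*$ are lone additions that supply its blocks. They are all accepted, so $x_{2LS}\ge x^*$. This argument holds from any starting solution. Repeating it gives
$$\mathbb E[T(x^*)]\le4LS(9e^2)^S.\qquad∎$$

### A.3. Proof of Theorem 4.4

Put $\Gamma=36e^2S$. Define $V_i$ by $V_i(0)=0$ and the following continuous derivative. It equals $y$ on $[0,x_i^*]$, decreases linearly to 0 on $[x_i^*,x_i^*+\Gamma]$, and is 0 afterwards. Then $V=\sum_iV_i(x_i)$ lies in $[0,S(S+\Gamma)/2]$, and
$$V_i(y+\Delta)-V_i(y)\ge V_i'(y)\Delta-\frac{x_i^*}{2\Gamma}\Delta^2.$$
For $y<x_i^*$ and $\Delta=1$, the left side equals $V_i'(y)+1/2$.

By Lemma A(1), the linear terms have nonnegative expectation. Each coordinate has $\mathbb E[\Delta^2]\le2/L$. Before $T(x^*)$, the drift of $V$ is therefore at least
$$\frac p2-\frac{S}{\Gamma L}=\frac p4.$$
Summing the drift, as in the additive drift theorem (He & Yao, 2001), gives $\mathbb E[T(x^*)]\le2S(S+\Gamma)/p=O(MS^2)$.

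For the lower bound, take LOCK with an empty decoy, $\rho=Q=0$ and $W=1$. Every offspring is accepted up to and including the first one with $C>S/2$. Until then, $C^2$ has drift at most $6/L$ by Lemma A(3). The probability of reaching $C>S/2$ within $t$ generations is thus at most
$$\frac{S^2/64+6t/L}{S^2/4}.$$
This is below $1/2$ for $t\le LS^2/60$. ∎

### A.4. Proof of Theorem 4.5

We need a realization lemma and a standard concentration bound.

**Lemma C.** Let $M=3$, and let $\gamma:[0..k]^2\to\mathbb N$ be monotone with $\gamma(0,0)=0$. Some decoy satisfies $g(x)=\gamma(\min\{A_1,k\},\min\{A_2,k\})$, where $A_m$ is the A-type count of cell $m$.

*Proof.* Put $G=\max\gamma$ and $y^0=(0,0)$. List the nonzero pairs as $y^1,y^2,\dots$ in nondecreasing order of $\gamma$. Divide $[25,26]$ into corresponding consecutive closed intervals $I_1,I_2,\dots$. For each $j$, include:

- the interval $I_j$, with label 3 and weight $G|y^j|$;
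- $y^j_1$ one-point intervals with label 1 and $y^j_2$ with label 2, at distinct interior positions of $I_j$, each with weight $G$;
- the interval $\bigcup_{l\ge j}I_l$, once with label 1 and once with label 2, each with weight $\gamma(y^j)-\gamma(y^{j-1})$.

Let $I_j$ be the last interval containing the direction of an A-type block. If there is none, the gain is 0. By (R1), the samples of the third kind contribute exactly $\gamma(y^j)$.

For every index, the first two kinds together contribute at most 0. For index $j$, by (R2), they contribute at most $-G$ unless $(A_1,A_2)\ge y^j$. This proves the upper bound on $g(x)$. It is attained by covering exactly the one-point intervals of the appropriate $I_j$, each with the cell of its label. ∎

**Lemma D.** Fix $\varepsilon>0$. Suppose that $Z_t$ has increments bounded by 4 in absolute value, and nonpositive drift whenever $Z_t>0$. For large $H$, with probability $1-e^{-\Omega(H)}$, we have $Z_t\le Z_0^++\varepsilon(t+H)$ for all $t$.

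*Proof.* The variables $(Z_{l+1}-Z_l)\mathbf 1[Z_l>0]$ are bounded supermartingale differences. A violation at time $t$ forces their sum over some interval $[t',t)$ to be at least $\varepsilon(t+H)-4$. By Azuma's inequality, this has probability $e^{-\Omega(t+H)}$. Sum over $t'<t$ and over $t$. ∎

**The instance.** Put $H=\lfloor S/4000\rfloor$ and $U=\lceil2^{c'S}\rceil$, where $c'>0$ is a small constant. Call one cell the *leader* and the other the *follower*, and let $a$ and $b$ be their A-type counts. Their *scores* are $a-30H$ and $b-29H$. Define the monotone function
$$\gamma=\begin{cases}30Ha+b&\text{if both scores are negative},\\ 900H^2+\min\{\max\{a-30H,\ b-29H\},\ U\}&\text{otherwise}.\end{cases}$$

Realize $\gamma$ by Lemma C with $k=U+30H$. Form LOCK with $\rho=Q=0$ and $W=2D+1$. Its fitness is $(U+S)$-saturated in every coordinate, and equals $\gamma$ while $C\le S/2$. Recall that $C$ refers to cell 2.

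The first offspring with $C>S/2$ is accepted. From then on $C$ cannot decrease before reaching $S$, so the optimum follows in expected time $O(S)$.

**Phase 1: the race.** This phase ends when an offspring has a nonnegative score. Such an offspring is accepted. Before then, the algorithm agrees with the chain that compares $(a,b)$ lexicographically, and we analyze that chain.

For a cell $z$, put $Y=3z_A+z_B+z_C$, and let $j\in\{0,1,2\}$ be the number of positive counts among $z_B$ and $z_C$. Each cell is selected with probability $1/2$. In units of $1/36$, operations contribute to the drift of $Y$ as follows when they are accepted.

- Those that raise $z_A$ contribute $6+2j$.
- Those that leave $z_A$ unchanged contribute $4-2j$.
- Those that lower $z_A$ contribute at most 0.

Under one-bit mutation, exactly the first two kinds are accepted. Both cells therefore have drift 10.

Under bit-wise mutation, the leader's operations of the first kind are always accepted, and those of the third kind never are. Those of the second kind are accepted unless $b$ is lowered, which has probability at most $1/9$. The leader's drift is thus at least $10-4/9=86/9$.

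Since $a\ge1$ throughout, a bit-wise offspring lowers $a$ with probability exactly $1/9$, and is then rejected. Otherwise the follower's conditional drift is at most 10. Its overall drift is thus at most $80/9$.

By Lemma A(2), the B-type and C-type counts have nonpositive drift whenever they are positive. Apply Lemma D, with a sufficiently small $\varepsilon$, to these counts and to the deviations of $Y$ from the drift bounds above. Put $\nu=10/108$. With probability $1-e^{-\Omega(S)}$, the following relations hold for all $t\le400H$, each up to an additive error of $H/100$:
$$\text{one-bit: }\ a=\nu t,\ \ b=\nu t;\qquad\qquad\text{bit-wise: }\ a\ge\tfrac{86}{90}\nu t,\ \ b\le\tfrac{80}{90}\nu t.$$

In either case, the race ends within $400H$ generations. Under one-bit mutation, $b<29H$ implies $a\le29H+H/50$, so the follower wins. Under bit-wise mutation, $a<30H$ implies $b\le28H$, so the leader wins. At the end of the race, the winner has score 0 and the loser has score at most $-H/2$. All counts are at most $400H+1\le R=\lfloor S/8\rfloor$.

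**Phase 2: after the race.** Consider the auxiliary chain whose fitness is the winner's A-type count. This count has drift at least $1/18$. By Lemma A(2), the loser's A-type count has nonpositive drift whenever it is positive.

Apply Lemma D to both counts with $\varepsilon=1/100$. With probability $1-e^{-\Omega(S)}$, the winner's lead in score after $t$ further generations is, for all $t$, at least
$$H/2+t/18-(t+H)/50\ge3.$$
On this event, the actual algorithm agrees with the auxiliary chain for $U$ generations, or until an offspring has $C>S/2$.

*If cell 2 wins,* every step of the auxiliary chain that starts with $C\ge R/8$ is pushing. By Lemma B, $C$ stays below $2R$ for $U$ generations, except with probability $Ue^{-\Omega(S)}$. For small $c'$, it follows that $T\ge U$ with probability $1-2^{-\Omega(S)}$.

*If cell 1 wins,* the auxiliary fitness is 0-saturated in all coordinates of cell 2. By Theorem 4.1, the auxiliary chain produces an offspring with $C>S/2$ in expected time $O(S^2)$, from any state. By Markov's inequality and repetition, this takes more than $U$ generations with probability $2^{-\Omega(U/S^2)}$.

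For the mutation under which cell 1 is the predicted winner, it remains to bound the contribution of exceptional runs to $\mathbb E[T]$. Stop at the first offspring with $C>S/2$, or earlier at a *failure*. A failure occurs if Phase 1 does not end with the stated winner, margin and deadline, if the lead then drops below 3, or if Phase 2 lasts $U$ generations.

This stopping time has expectation $O(S^2)$. A failure has probability at most $e^{-c_1S}+2^{-\Omega(U/S^2)}$, where $c_1>0$ does not depend on $c'$. After a failure, Theorem 4.1 bounds the remaining expected time by $O(S(U+S))$. For small $c'$, failures therefore contribute $o(1)$, and $\mathbb E[T]=O(S^2)$.

Taking cell 2 as the leader makes one-bit mutation fast and bit-wise mutation slow. Taking cell 1 as the leader reverses the roles. ∎
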